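# Tight Approximation Guarantees for Evasion and Defense in Randomized Adversarial Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender who filters inputs at random must anticipate an attacker who edits a few features to lower the chance of being filtered. For policies $q$ written in a parity basis, Li and Vorobeychik showed that optimal evasion is NP-complete, and gave an approximation scheme whose proof needs the features to split into small groups that do not interact. We remove this restriction and determine the best guarantee achievable in polynomial time. Suppose that $k$ edits to an input $x$ can lower $q$ by $\Delta^*$. For every fixed $t\ge1$, we find at most $tk$ edits that lower it by at least

$$\max\Big\{0,\ \frac{1-e^{-2t}}{2}\,\Delta^*-\frac{1-q(x)}{2}\Big\}.$$

Exceeding this bound by any constant is NP-hard, at every possible value of $q(x)$ and $\Delta^*$, even with bases of bounded size. We also obtain exact approximation thresholds for both players: $(1-e^{-2})/2\approx0.432$ for the attacker's best response, and its reciprocal $2.313\ldots$ for the defender's optimal policy.

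## 1 Introduction

Classifiers that screen email or network traffic face inputs chosen by someone who wants them to fail. Research on *adversarial classification* studies how an attacker can evade a classifier, and how a defender should plan for this [1, 2, 3]. Li and Vorobeychik [4] let the defender choose a probability $q(x)$ of acting on each input $x$. They write $q$ as a nonnegative combination of parity functions and optimize the coefficients by constraint generation. Each iteration must solve the *evasion* problem of changing at most $k$ features so as to lower $q$ as much as possible.

The theory of this problem has two gaps. First, the approximation theorem of [4, Theorem 3.3] is stated for bases with at most $c$ inputs, but its proof uses $c$ for the size of a whole group of interacting features. As Section 2.3 explains, the statement as printed would imply P = NP, and the proof does not cover policies in which many features interact. Second, the lower bound [4, Theorem 3.2] concerns only exact solutions, and the defender's algorithm [4, Theorem 3.1] is only shown to terminate.

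Work on related problems does not close these gaps. Evasion contains *Odd Coverage*, which asks for $k$ sets covering as many elements as possible an odd number of times. That problem has an exact parameterized algorithm [5]. For constraints of bounded arity, Kar, Saha and Sahu [6] give approximation schemes for the satisfied weight, in time exponential in $k$. With no bound on the number of changes, the threshold for satisfying parity equations is $1/2$ [7]. For ordinary coverage it is $1-1/e$ [8, 9], and a random half of a greedy cover gives $(1-1/e)/2\approx0.316$ for Odd Coverage. The closest tight result is that of Barman, Fawzi and Fermé [10], who treat rewards that are nondecreasing and concave in the number of times an element is covered. Parity has neither property. Evasion has a further difficulty, in that an edit can switch on bases that were off.

We address these gaps with an algorithm and a reduction that meet exactly. The algorithm covers the bases greedily with about twice the permitted number of features, and then flips half of those features. The reduction combines Feige's partition gadget [9] with parity checks that penalize every attack that exploits the gadget inconsistently.

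Our contributions are: 1) an evasion algorithm for arbitrary parity bases with the guarantee displayed in the abstract (Theorem 3.3); 2) matching NP-hardness at every point of that guarantee (Theorem 3.2); 3) the exact approximation threshold of the attacker's best response, with matching bounds on the time needed to beat it (Theorem 3.4); and 4) a polynomial-time algorithm for the defender with the optimal ratio (Theorem 3.1).

## 2 Model

We use the model of [4]. Inputs are vectors $x\in\{0,1\}^n$. A *basis* is a set $S_j\subseteq[n]$, possibly empty, with the function

$$\phi_j(x)=\tfrac12\big(1+\chi_{S_j}(x)\big),\qquad \chi_S(x)=(-1)^{\sum_{i\in S}x_i}.$$

A *policy* is $q=\sum_j\alpha_j\phi_j$, where the $\alpha_j\ge0$ are rational and $\sum_j\alpha_j\le1$. Its *arity* is $\max_j|S_j|$. Throughout,

$$\rho(t)=\frac{1-e^{-2t}}2,\qquad \rho_1=\rho(1)=0.4323\ldots$$

### 2.1 Attacker Model

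The attacker starts from a preferred input $x$ and flips a set $Z$ of features, obtaining $x\oplus Z$. Put

$$\Delta(Z)=q(x)-q(x\oplus Z),\qquad \Delta_k^*=\max_{|Z|\le k}\Delta(Z),\qquad a=1-q(x).$$

The evasion problem is to attain $\Delta_k^*$. Note that $0\le\Delta_k^*\le1-a$.

Call basis $j$ *active* if $\phi_j(x)=1$ and *idle* otherwise. Say that $Z$ *toggles* it if $|S_j\cap Z|$ is odd. Then $\Delta(Z)$ is the active weight toggled by $Z$ minus the idle weight toggled by $Z$. The total idle weight is $\sum_j\alpha_j-q(x)\le a$.

An attacker who pays for edits instead seeks a *best response*, which is a set attaining

$$U(x;\alpha)=\max_Z\ e^{-\delta|Z|}\big(1-q(x\oplus Z)\big).$$

Here $\delta>0$, and $e^{-\delta}$ is a rational number given in the input.

### 2.2 Defender Model

The defender is given the bases and sample inputs $x^1,\dots,x^m$, and solves

$$\begin{aligned}\min_{\alpha\ge0}\quad&\mathcal L(\alpha)=\sum_jg_j\alpha_j+\sum_iw_i\,U(x^i;\alpha)\\ \text{s.t.}\quad&\sum_j\alpha_j\le1,\qquad\sum_jb_j\alpha_j\le B.\end{aligned}\tag{1}$$

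The nonnegative rationals $g_j$, $w_i$, $b_j$ and $B$ describe false positive costs, attack values, resource use and the resource budget. This is Program 4 of [4], with expectations taken over the sample. We write $\mathcal L^*$ for its optimum.

### 2.3 Model Analysis

Theorem 3.3 of [4] promises a gain of $\Delta_k^*/(1+\epsilon)$ in time $\mathrm{poly}(n,1/\epsilon,2^c)$. The following routine observation settles both readings of $c$. A *group* is a connected component of the hypergraph whose edges are the bases.

**Proposition 2.1.** *(a) If every group has at most $c$ features, evasion can be solved exactly in $2^c$ times polynomial time. (b) Unless P = NP, no polynomial-time algorithm finds a set with $|Z|\le k$ and $\Delta(Z)>0$ whenever one exists, even for arity 2.*

Part (b) is the hardness of improving a given cut; see [11] for stronger results on that problem. It shows that no purely multiplicative guarantee on $\Delta$ is possible. The question is therefore which guarantee should replace it. All proofs are in the appendices.

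## 3 Optimal Approximation of Operational Decisions and Evasion

### 3.1 Scaling Up the Defender's Problem

Written as a linear program, (1) has a constraint for every sample and every attack. The evasion algorithm below lets us solve it to the best possible accuracy.

**Theorem 3.1.** *(a) A feasible $\alpha$ with $\mathcal L(\alpha)\le\mathcal L^*/\rho_1$ can be computed in deterministic polynomial time. If $\delta$ is bounded below by a positive constant, an optimal $\alpha$ can be computed in polynomial time.*

*(b) Let $\epsilon>0$. Unless P = NP, no polynomial-time algorithm always outputs a feasible $\alpha$ with $\mathcal L(\alpha)\le(1/\rho_1-\epsilon)\mathcal L^*$. This holds even with one sample and arity bounded in terms of $\epsilon$.*

Part (a) uses the familiar technique of running the ellipsoid method with an approximate separation oracle [12, 13]. Part (b) needs more than a gap in $\mathcal L^*$, because we cannot evaluate the policy that an algorithm outputs. We make the defender divide its weight among blocks of bases that encode different formulas. The division reveals enough to decide SAT, by the pruning argument developed for membership comparable sets [14, 15, 16].

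### 3.2 Computing the Adversary's Best Response

We begin with the lower bound. It applies to every possible pair of values of $a$ and $\Delta_k^*$.

**Theorem 3.2.** *Fix $t\ge1$, $\epsilon>0$, and rationals $a_0,\Delta_0\ge0$ with $a_0+\Delta_0\le1$. There are a constant $c$ and a polynomial-time map from Boolean formulas to evasion instances of arity at most $c$ with $a=a_0$, such that:*

- *if the formula is satisfiable, then $\Delta_k^*=\Delta_0$;*
- *otherwise, every $Z$ with $|Z|\le tk$ has $\Delta(Z)\le\max\{0,\ \rho(t)\Delta_0-a_0/2\}+\epsilon$.*

The active bases come from Feige's gadget [9], and our analysis of them adapts [9, 10] to parity. The idle bases are sums of random consistency checks, an amplification device used for polynomial equations in [17]. In the unsatisfiable case, an attack either passes almost all checks and gains almost nothing, or toggles nearly half of the idle weight.

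Algorithm 1 attains this bound with no loss of $\epsilon$. Let $\mathrm{Cov}(T)$ be the total weight of the active bases that meet $T$. We may assume $1\le k\le n$. We add $2\lfloor tk\rfloor$ dummy features that lie in no basis, and delete them from the output.

**Algorithm 1** CoverAndHalve$(q,x,k,t)$

```
K ← ⌊tk⌋;  d ← ⌈exp(2t)⌉ + 1
Candidates ← all sets of at most min(d, k) features
if k > d then
  for each set D of d features do
    T ← D
    while |T| < 2K − 1 do
      add to T a new feature that increases Cov(T) the most
    end while
    T' ← T together with one unused dummy feature
    add to Candidates a K-subset Z of T' for which Δ(Z) is
      at least the average of Δ over all K-subsets of T'
  end for
end if
return the candidate with the largest Δ
```

**Theorem 3.3.** *For every fixed rational $t\ge1$, Algorithm 1 runs in deterministic polynomial time and returns a set $Z$ with $|Z|\le tk$ and*

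$$\Delta(Z)\ \ge\ \max\{0,\ \rho(t)\Delta_k^*-a/2\}.$$

*The number of bases, their sizes and their overlaps are unrestricted.*

About $2tk$ greedy steps [8] cover active weight $(1-e^{-2t})\Delta_k^*$. A random half of the chosen features then toggles each basis they meet with probability close to $1/2$. Covering and then subsampling has been used for unique coverage [18]. Enumerating the seeds $D$, as in [19], pays for the error caused by the hard limit on $|Z|$. For $t=1$, a single run with an empty seed already comes within $1/(4k-2)$ of the guarantee (Appendix B.2).

By Theorems 3.2 and 3.3, assuming P ≠ NP, a positive constant gain can be guaranteed efficiently exactly when $a<(1-e^{-2t})\Delta_k^*$. Taking $a=0$ and $t=1$ shows that the approximation threshold of Odd Coverage is $\rho_1$. The same constant governs the best response.

**Theorem 3.4.** *Let $\epsilon>0$.*

*(a) An attack of utility at least $\rho_1U(x;\alpha)$ can be found in deterministic polynomial time.*

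*(b) Approximating $U(x;\alpha)$ within $\rho_1+\epsilon$ is NP-hard, even for arity bounded in terms of $\epsilon$.*

*(c) Some best response flips at most $2\lceil\ln(1+\sqrt2)/\delta\rceil-1$ features. Hence one can be found in time $N^{O(1+1/\delta)}$, where $N$ is the input size.*

*(d) Under randomized Gap-ETH, no algorithm achieves the ratio $\rho_1+\epsilon$ in time $F(1/\delta)\,N^{o(1/\delta)}$, for any function $F$.*

Part (d) rests on a theorem of Manurangsi [20]. Part (c) shows that one flip suffices when $\delta\ge0.882$. This includes the values $\delta=1$ and $\delta=3$ used in the main experiments of [4], and helps to explain why a greedy attack performs well there.

## 4 Conclusions

We determined the best polynomial-time guarantee for evading a parity-basis policy. It depends on the initial detection probability, the optimal gain and the slack in the number of edits. We also determined the approximation thresholds of both players' optimization problems. The arity of our hard instances grows as $\epsilon$ shrinks, so the optimal guarantee for each particular small arity remains open.

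# Appendices

## A Model Analysis

*Proof of Proposition 2.1.* (a) The function $\Delta$ is a sum of contributions from the groups. For each group and each $r\le c$, find by enumeration the best contribution with $r$ flips. Then divide the budget $k$ among the groups by the knapsack dynamic program.

(b) Given a graph with edge set $E$, make each edge a basis of weight $1/|E|$, and let $k=n$. Then $q(x)$ is the fraction of edges that $x$ leaves uncut. The supposed algorithm improves every cut that is not maximum, so at most $|E|+1$ calls solve Max-Cut. ∎

## B Computing the Adversary's Best Response

### B.1 Hardness of Evasion

A *test system* has a set $V$ of $k$ vertices, alphabets $[L]$ and $[R]$, and a list of tests. A test is a tuple $(v_1,\dots,v_h;\pi_1,\dots,\pi_h)$ of vertices and maps $\pi_i:[L]\to[R]$, with $\pi_i=\pi_j$ whenever $v_i=v_j$. Every vertex occupies the same total number of positions in the list.

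Under a labeling $\sigma:V\to[L]$, positions $i\ne j$ of a test *agree* if $\pi_i(\sigma(v_i))=\pi_j(\sigma(v_j))$. The system is *satisfiable* if some labeling makes all positions agree in every test. It is *$\eta$-sound* if, under every labeling, at most an $\eta$ fraction of the tests have an agreeing pair.

We use the standard hardness of Label Cover [21, 22], in the regular form of [9]. For every $\eta'>0$ there are constants $L,R$ and a polynomial-time reduction from SAT to simple biregular bipartite graphs $(V,W,E)$ with maps $\pi_{vw}:[L]\to[R]$ on the edges. For a satisfiable formula, some labeling $\sigma$ of $V\cup W$ has $\pi_{vw}(\sigma(v))=\sigma(w)$ on all edges. For an unsatisfiable formula, every labeling has this property on at most an $\eta'$ fraction of the edges.

**Lemma B.1** (cf. [9, 10]). *For all $h\ge2$ and $\eta>0$ there are constants $L,R$ and a polynomial-time reduction that maps satisfiable formulas to satisfiable systems and unsatisfiable formulas to $\eta$-sound systems.*

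*Proof.* Take $\eta'=\eta/h^2$. Form one test for each $w\in W$ and each ordered $h$-tuple of its neighbors, with repetitions allowed, using $\pi_i=\pi_{v_iw}$. Satisfiability is preserved.

Now fix any labeling of $V$, and label each $w$ by the projected label of a random neighbor. The expected fraction of satisfied edges equals the probability that two given positions of a random test agree. For an unsatisfiable formula this is at most $\eta'$. A union bound over pairs of positions finishes the proof. ∎

Given a system, take $V\times[L]$ as the set of features. For each test and each coloring $\zeta:[R]\to[h]$, define the *cover basis*

$$S=\{(v_i,\ell):\ i\in[h],\ \ell\in[L],\ \zeta(\pi_i(\ell))=i\}.$$

Let $C(Z)$ be the probability that $Z$ toggles the cover basis of a uniformly random test and coloring.

Write $Z_v=\{\ell:(v,\ell)\in Z\}$. For a given test, put

$$P_i=\{r\in[R]:\ |Z_{v_i}\cap\pi_i^{-1}(r)|\text{ is odd}\}.$$

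Different positions contribute disjoint parts of $S$, even when their vertices coincide. Hence

$$|S\cap Z|\equiv\sum_{i=1}^h\big|\{r\in P_i:\zeta(r)=i\}\big|\pmod2.\tag{2}$$

Let $\beta(Z)$ be the fraction of tests in which $P_1,\dots,P_h$ are not all equal.

Suppose that $\sigma$ satisfies the system, and let $Z_\sigma=\{(v,\sigma(v)):v\in V\}$. In each test, all the $P_i$ are the same singleton, so the sum in (2) equals 1. Therefore

$$|Z_\sigma|=k,\qquad C(Z_\sigma)=1,\qquad\beta(Z_\sigma)=0.\tag{3}$$

**Lemma B.2.** *For all $t\ge1$ and $0<\gamma<1$ there are $h$ and $\eta>0$ such that, in an $\eta$-sound system with $h$ positions per test, every $Z$ with $|Z|\le tk$ satisfies*

$$C(Z)\le\rho(|Z|/k)+\gamma\qquad\text{and}\qquad C(Z)\le\beta(Z)+\gamma.$$

*Proof.* Choose $h\ge3$ with $1/(h-2)\le\gamma/2$. Put $H=4ht/\gamma$ and $\eta=\gamma/(4H^2)$. Say that a test *collides* if $P_i\cap P_j\ne\emptyset$ for some $i\ne j$. We first show that at most a $\gamma/2$ fraction of the tests collide.

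The *load* $\sum_i|Z_{v_i}|$ of a test has mean $h|Z|/k\le ht$. By Markov's inequality, it exceeds $H$ on at most a $\gamma/4$ fraction of the tests. Label each $v$ independently by a uniform element of $Z_v$, or arbitrarily if $Z_v$ is empty.

Consider a test of load at most $H$ with $r\in P_i\cap P_j$, where $i\ne j$. If $v_i=v_j$, the two positions always agree. Otherwise, both chosen labels project to $r$ with probability at least $H^{-2}$. By soundness, such tests form at most an $H^2\eta=\gamma/4$ fraction. This proves the claim.

In a test that does not collide, (2) is a sum of $s=\sum_i|P_i|$ independent bits, each with mean $1/h$. It is odd with probability

$$\frac{1-(1-2/h)^s}{2}=\rho(\lambda s/h),\qquad\text{where }\ \lambda=\frac h2\ln\frac h{h-2}\in\Big[1,\frac h{h-2}\Big].$$

The number $s$ is at most the load. The function $\rho$ is increasing and concave, with $\rho(0)=0$ and $\rho\le1/2$. Jensen's inequality thus gives

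$$C(Z)\le\rho(\lambda|Z|/k)+\frac\gamma2\le\lambda\rho(|Z|/k)+\frac\gamma2\le\rho(|Z|/k)+\frac1{h-2}+\frac\gamma2.$$

This proves the first bound.

If a test does not collide and its sets $P_i$ are all equal, then they are all empty. By (2), none of its cover bases is toggled. This proves the second bound. ∎

*Proof of Theorem 3.2.* Assume $\epsilon<1$ and let $\gamma=\epsilon/2$. Take $h,\eta$ from Lemma B.2, and apply Lemma B.1 to the formula. Choose a constant $M$ with $(1-\gamma)^M\le\gamma$.

A *check* consists of a test and sets $A_2,\dots,A_h\subseteq[R]$. Its value at $Z$ is

$$\sum_{i=2}^h|A_i\cap(P_1\triangle P_i)|\bmod2.$$

This is a linear function of the indicator vector of $Z$ over $\mathbb F_2$, and it involves at most $hL$ features. Given the test, uniformly random sets $A_i$ make the value 0 if all the $P_i$ are equal, and a uniform bit otherwise. A random check therefore has value 1 with probability $\beta(Z)/2$. The sum of $M$ independent checks has value 1 with probability

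$$\tfrac12\big(1-(1-\beta(Z))^M\big)\le\tfrac12.\tag{4}$$

Add one more feature $o$, and let $x$ be 1 at $o$ and 0 elsewhere. The policy has three parts.

- The cover bases share weight $\Delta_0$, uniformly over tests and colorings. They are active.
- Each $M$-tuple of checks gives a *check basis*, consisting of $o$ and the support of the sum of the $M$ linear functions. These bases share weight $a_0$, uniformly over tuples. They are idle.
- The empty basis has weight $1-a_0-\Delta_0$. It is active and is never toggled.

Thus $q(x)=1-a_0$. The arity is at most $MhL+1$. The instance has polynomial size, because $h,L,R,M$ are constants. The edit budget is $k=|V|$.

If the formula is satisfiable, (3) shows that $Z_\sigma$ toggles every cover basis and no check basis. No set can gain more, so $\Delta_k^*=\Delta_0$.

Suppose that the formula is unsatisfiable and $|Z|\le tk$. Evaluate $C$ and $\beta$ at $Z\setminus\{o\}$. If $o\notin Z$, the fraction of check weight that is toggled is the quantity in (4). If $o\in Z$, it is one minus that quantity, which is no smaller. There are two cases.

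- If $\beta\le\gamma$, the second bound of Lemma B.2 gives $\Delta(Z)\le\Delta_0C\le2\gamma=\epsilon$.
- If $\beta>\gamma$, at least a $(1-\gamma)/2$ fraction of the check weight is toggled. The first bound of Lemma B.2 gives

$$\Delta(Z)\le\Delta_0(\rho(t)+\gamma)-\frac{a_0(1-\gamma)}2\le\rho(t)\Delta_0-\frac{a_0}2+\epsilon.\qquad∎$$

### B.2 Analysis of CoverAndHalve

**Lemma B.3.** *Let $Z$ be a uniformly random $K$-subset of a set of size $2K$. Let $S$ be a fixed subset with $1\le|S|\le2K-1$. Then $|S\cap Z|$ is odd with probability between $(1-\theta)/2$ and $(1+\theta)/2$, where $\theta=1/(2K-1)$.*

*Proof.* By symmetry, we may fix $Z$ and choose $S$ uniformly among the sets of its size $s$. Then $\mathbb E(-1)^{|S\cap Z|}$ is the coefficient of $y^s$ in $(1-y)^K(1+y)^K=(1-y^2)^K$, divided by $\binom{2K}s$.

This is zero for odd $s$. For $s=2j$ with $1\le j\le K-1$, its absolute value is

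$$\binom Kj\Big/\binom{2K}{2j}=\prod_{i=1}^j\frac{2i-1}{2K-2i+1}.$$

The left side is unchanged when $j$ is replaced by $K-j$, so assume $j\le K/2$. Then the first factor is $\theta$, and all other factors are at most 1. ∎

*Proof of Theorem 3.3.* Every candidate has size at most $K\le tk$. There are polynomially many seeds, since $d$ is constant.

A $K$-subset of $T'$ that is at least as good as the average can be found by the method of conditional expectations. Indeed, after some decisions have been made, the remainder of $Z$ is a uniform $j$-subset of $r$ undecided features. If a basis contains $s$ of these features, they contribute the expected sign

$$\sum_i(-1)^i\binom si\binom{r-s}{j-i}\Big/\binom rj,$$

which can be computed in polynomial time.

Write $\Delta^*=\Delta_k^*$, and let $Z^*$ attain it. If $|Z^*|\le d$, then $Z^*$ is a candidate. If $a/2\ge\rho(t)\Delta^*$, the empty candidate meets the guarantee. We may therefore assume

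$$d<|Z^*|\le k,\qquad a/2<\rho(t)\Delta^*.\tag{5}$$

*Covering.* Put $\Gamma=\mathrm{Cov}(Z^*)$. A toggled basis meets $Z^*$, so $\Gamma\ge\Delta^*$. Assign each active basis that meets $Z^*$ to one of the features it shares with $Z^*$. The $d$ features that receive the most weight form a seed $D$ with $\mathrm{Cov}(D)\ge(d/k)\Gamma$. Consider the iteration with this seed.

For any $T\supseteq D$, the at most $k-d$ features of $Z^*\setminus D$ together add at least $\Gamma-\mathrm{Cov}(T)$ to the coverage. Each greedy step therefore removes at least a $1/(k-d)$ fraction of this gap, as long as the gap is positive. Since $d\ge3$ and $t\ge1$, the number of steps is

$$2K-1-d\ \ge\ 2tk-3-d\ \ge\ 2t(k-d).$$

The final set $T$ thus satisfies $\Gamma-\mathrm{Cov}(T)\le(1-d/k)e^{-2t}\Gamma$, and so

$$\mathrm{Cov}(T)\ge\Big(2\rho(t)+\frac{de^{-2t}}k\Big)\Delta^*.$$

Let $\theta=1/(2K-1)$. From $e^{2t}+1\le d<k\le K$ we get

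$$e^{-2t}\ge\frac1d\ge\frac1{2k-1}\ge\theta,\qquad\frac{de^{-2t}}k\ge\frac{1+e^{-2t}}k\ge\frac2{2k-1}\ge2\theta.$$

Hence $\mathrm{Cov}(T)\ge2(\rho(t)+\theta)\Delta^*$.

*Halving.* Let $Z$ be a uniform $K$-subset of $T'$. Because $T'$ contains a dummy feature, no basis contains all of $T'$. Lemma B.3 thus applies to every basis that meets $T$, and the other bases are never toggled. The idle weight is at most $a$, so

$$\mathbb E\,\Delta(Z)\ge\frac{1-\theta}2\,\mathrm{Cov}(T)-\frac{1+\theta}2\,a.\tag{6}$$

Substitute the bound on $\mathrm{Cov}(T)$, and then use (5):

$$\begin{aligned}\mathbb E\,\Delta(Z)&\ge\rho(t)\Delta^*-\frac a2+\theta\Big((1-\rho(t)-\theta)\Delta^*-\frac a2\Big)\\&\ge\rho(t)\Delta^*-\frac a2+\theta\,(e^{-2t}-\theta)\,\Delta^*\\&\ge\rho(t)\Delta^*-\frac a2.\end{aligned}$$

The empty candidate also ensures that the output has $\Delta(Z)\ge0$. ∎

For $t=1$ and an empty seed, the $2k-1$ greedy steps give $\mathrm{Cov}(T)\ge2\rho_1\Delta^*$, because $(1-1/k)^{2k-1}\le e^{-2}$. By (6), the loss relative to the theorem is at most $\theta(\rho_1\Delta^*+a/2)\le1/(4k-2)$.

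### B.3 Best Responses

*Proof of Theorem 3.4.* **(a)** Run Algorithm 1 with $t=1$ for each $k=1,\dots,n$. Return the best of these attacks and the empty attack.

If a best response has size $k\ge1$, then $U(x;\alpha)\le e^{-\delta k}(a+\Delta_k^*)$. The attack found for this $k$ has $|Z|\le k$ and

$$1-q(x\oplus Z)=a+\Delta(Z)\ge a/2+\rho_1\Delta_k^*\ge\rho_1(a+\Delta_k^*).$$

**(b)** Let $\tau=2/(e^2-1)$. The function $\ln\rho(s)$ is concave and has derivative $\tau$ at $s=1$. Hence

$$e^{-\tau s}\rho(s)\le e^{-\tau}\rho_1\qquad\text{for all }s\ge0.$$

Fix a small $\gamma>0$, and choose $t\ge1$ with $e^{-\tau t}\le\gamma$. Apply Lemmas B.1 and B.2 with these parameters. Use only the cover bases, with uniform weights summing to 1, and take $x=0$. Then $1-q(x\oplus Z)=C(Z)$. Choose a rational $e^{-\delta}$ with $O(\log k)$ bits such that $\tau\le\delta k\le\tau+\gamma$.

If the system is satisfiable, (3) gives $U\ge e^{-\tau-\gamma}$. If it is $\eta$-sound, then

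$$e^{-\delta|Z|}C(Z)\le e^{-\tau}\rho_1+\gamma\qquad\text{for every }Z.\tag{7}$$

For $|Z|\le tk$ this follows from Lemma B.2 and the preceding display. For $|Z|>tk$ the left side is at most $e^{-\tau t}\le\gamma$. The ratio of the two bounds on $U$ tends to $\rho_1$ as $\gamma\to0$. The arity is at most $hL$.

**(c)** Put $f(Z)=1-q(x\oplus Z)$. If $Z$ is the disjoint union of $Z_1$ and $Z_2$, then

$$\chi_S(x\oplus Z)=\chi_S(x)\,\chi_S(x\oplus Z_1)\,\chi_S(x\oplus Z_2).$$

Whenever the left side is $-1$, so is one of the three factors. The function $1-q$ is a nonnegative constant plus a nonnegative combination of the functions $1-\phi_j$. It follows that

$$f(Z)\le f(\emptyset)+f(Z_1)+f(Z_2).$$

Let $Z$ be a smallest best response, and suppose that $r=|Z|\ge2$. Then $U=U(x;\alpha)>0$. Split $Z$ into parts of sizes $r_1=\lfloor r/2\rfloor$ and $r_2=\lceil r/2\rceil$. All proper subsets of $Z$ have utility less than $U$, so

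$$Ue^{\delta r}<U\big(1+e^{\delta r_1}+e^{\delta r_2}\big).$$

This is equivalent to $(e^{\delta r_1}-1)(e^{\delta r_2}-1)<2$. Hence $r_1<\ln(1+\sqrt2)/\delta$. The stated bound follows from $r\le2r_1+1$, and enumeration gives the running time.

**(d)** Gap-ETH asserts that, for some $\epsilon_0>0$, no $2^{o(n)}$-time algorithm distinguishes satisfiable 3-CNF formulas from those that are not $(1-\epsilon_0)$-satisfiable. Under its randomized form, [20, Theorem 9] states the following in our terminology. For all constants $h\ge2$ and $\eta>0$ and every function $F$, no $F(k)N^{o(k)}$-time algorithm distinguishes satisfiable test systems with $k$ vertices and size $N$ from $\eta$-sound ones. Here each right vertex of the biregular Label Cover instance in [20] is one test, and the alphabets may be large.

Take $h,\eta$ as in (b), and start from this statement with soundness $\eta/2$. Let $R'=\lceil2h^2/\eta\rceil$. Choose a polynomial-size family of maps $[R]\to[R']$ under which any two distinct points collide with probability at most $1/R'$ [23]. Replace each test by one copy for each map in the family, composing all its $\pi_i$ with that map.

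Satisfiability is preserved, and the soundness becomes at most $\eta/2+h^2/R'\le\eta$. Since $R'$ is constant, the construction in (b) now has size $N^{O(1)}$. Its parameter $\delta$ depends only on $k$ and $\gamma$, and $1/\delta=\Theta(k)$. An algorithm as in (d) would therefore contradict [20, Theorem 9]. ∎

## C Scaling Up the Defender's Problem

*Proof of Theorem 3.1.* **(a)** Write $q_\alpha$ for the policy with coefficients $\alpha$. For rational $\lambda$, let $Q_\lambda$ be the polytope of pairs $(\alpha,u)$ such that $\alpha$ is feasible in (1), $u\in[0,1]^m$, $g\cdot\alpha+w\cdot u\le\lambda$, and

$$u_i\ge e^{-\delta|Z|}\big(1-q_\alpha(x^i\oplus Z)\big)\qquad\text{for all }i\text{ and }Z.\tag{8}$$

Each inequality has polynomial encoding length, and $Q_\lambda$ is nonempty exactly when $\lambda\ge\mathcal L^*$. Given a separation oracle for such a polytope, the ellipsoid method finds a point in it or reports that it is empty, in polynomial time [12].

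At each query point, first check all constraints other than (8). If they hold, compute the attack of Theorem 3.4(a) for each sample and check the corresponding constraint (8). Return any violated inequality. If none is found, stop and *accept* $\alpha$. In that case $U(x^i;\alpha)\le u_i/\rho_1$ for all $i$, so $\mathcal L(\alpha)\le\lambda/\rho_1$.

Until acceptance, all our answers are valid answers of an exact oracle. The procedure therefore either produces a feasible $\alpha$ with $\mathcal L(\alpha)\le\lambda/\rho_1$, or correctly reports that $\lambda<\mathcal L^*$.

The optimum $\mathcal L^*\in[0,\sum_iw_i]$ is a rational with denominator at most some computable $H$, where $\log H$ is polynomial in the input size. Bisection gives $\lambda_1<\lambda_2<\lambda_1+H^{-2}$ such that $\lambda_1<\mathcal L^*$ and the procedure produces a policy at $\lambda_2$.

The interval $(\lambda_1,\lambda_2]$ contains at most one rational with denominator at most $H$. If there is one, find it by continued fractions and run the procedure there too. Either $\lambda_2\le\mathcal L^*$, or this rational equals $\mathcal L^*$. In both cases, the policy produced at the smallest $\lambda$ has loss at most $\mathcal L^*/\rho_1$.

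If $\delta$ is bounded below, Theorem 3.4(c) lets us keep only the constraints (8) in which $|Z|$ is bounded by a constant. The resulting linear program has polynomial size.

**(b)** Suppose that such an algorithm exists. With $\tau$ as in Appendix B.3, choose constants $M\ge2$ and $\gamma>0$ such that

$$e^{-\tau-\gamma}(1-1/M)>(1/\rho_1-\epsilon)(e^{-\tau}\rho_1+\gamma).\tag{9}$$

We first prove the following claim.

*Given formulas $\psi_1,\dots,\psi_M$, we can find in polynomial time an index $i$ for which the statement "$\psi_i$ is the only unsatisfiable formula among them" is false.*

Convert the formulas into test systems with the parameters of Theorem 3.4(b). Replace each system by disjoint copies of itself, so that all have the same number $k$ of vertices. This preserves satisfiability and soundness, and it keeps the size polynomial because $M$ is constant. Identify the vertex sets with one set $V$, and choose $\delta$ with $\tau\le\delta k\le\tau+\gamma$.

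The features are now $V\times[L]^M$. *Block $i$* contains, for each cover basis $S$ of system $i$, its lift

$$\{(v,\ell_1,\dots,\ell_M):(v,\ell_i)\in S\}.$$

These bases have arity at most $hL^M$. Use the single sample $x^1=0$, with $w_1=1$, $g=0$, and $b_j=B=1$. Then $\mathcal L(\alpha)=U(0;\alpha)$, and all bases are active.

Run the algorithm to obtain $\alpha$. Choose $i$ so that the bases belonging only to block $i$ have total weight at most $1/M$. Suppose, for contradiction, that $\psi_i$ is the only unsatisfiable formula.

Take satisfying labelings $\sigma_j$ for $j\ne i$, and any labeling $\sigma_i$. By (3), the $k$ features $(v,\sigma_1(v),\dots,\sigma_M(v))$ toggle every basis of every block $j\ne i$. Hence

$$\mathcal L(\alpha)\ge e^{-\tau-\gamma}(1-1/M).$$

For any attack $Z$, let $Z^{(i)}$ be the set of pairs $(v,\ell)$ that are the image of an odd number of elements of $Z$ under $(v,\ell_1,\dots,\ell_M)\mapsto(v,\ell_i)$. Then $|Z^{(i)}|\le|Z|$, and $Z$ toggles the lift of $S$ exactly when $Z^{(i)}$ toggles $S$. Put all the weight on block $i$, uniformly over its tests and colorings. By (7), this policy shows that

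$$\mathcal L^*\le e^{-\tau}\rho_1+\gamma.$$

Together with (9), these two bounds contradict the guarantee of the algorithm. The claim follows.

We now decide SAT. Maintain a list of restrictions of the input formula, with the invariant that the input is satisfiable exactly when some member of the list is. In each round, replace every member by its two restrictions on the next variable.

Then, while the list has at least $M$ members, select members $\xi_1,\dots,\xi_M$ and apply the claim to the formulas $\psi_j=\bigvee_{l\ne j}\xi_l$. Let $i$ be the index returned. If $\xi_i$ were the only satisfiable selected member, then $\psi_i$ would be the only unsatisfiable formula among the $\psi_j$. The claim excludes this, so deleting $\xi_i$ preserves the invariant.

The list never has more than $2M$ members. Once all variables are assigned, we evaluate the members that remain. This takes polynomial time, so P = NP. ∎
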